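# Sphere Packing and the Exact Minimax Risk of Wasserstein Distance Estimation in Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Keywords:** Wasserstein distance; minimax estimation; sphere packing; instance optimality; moment matching; Turán's theorem; local phase diagrams.

## Abstract

We study estimation of $W_p(P,Q)$, for fixed $p\ge1$, from $N$ samples of each of two arbitrary probability measures on $[0,1]^d$. When the dimension grows with $\log\log N\ll d\ll\log N$, we prove that the minimax absolute risk is

$$(1+o(1))\Big(\frac{\Delta_d}{v_dN}\Big)^{1/d}.$$

Here $v_d$ is the volume of the unit ball and $\Delta_d$ is the optimal sphere-packing density of $\mathbb R^d$. An explicit estimator attains this risk without knowledge of $\Delta_d$. We obtain three further results.

First, in the same regime, estimating the distance is exponentially easier than learning a measure. No estimator of the measure reaches this accuracy with $2^{0.59d}N$ samples, and the plug-in distance does not reach it with $2^{0.99d}N$ samples.

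Second, still in this regime, we find the exact asymptotic risk on every diagonal neighborhood $\{W_p\le r\}$. For $1\le p\le2$ and $r=o(\sqrt d)$ we do the same on the separated class $\{W_p\ge r\}$.

Third, we prove two laws valid in every compact metric space, at accuracies that are a fixed fraction of the diameter. For each $Q$, the optimal error in estimating the distance to $Q$ is half the sampling error of $Q$. The unrestricted sample complexity at accuracy $\varepsilon$ is the packing number at scale $2\varepsilon$. Both laws hold up to an arbitrarily small change in accuracy and a logarithmic factor in the sample size.

We do not settle the logarithmic gap in fixed dimension.

## 1 Introduction

For probability measures $P,Q$ on a compact metric space $(\mathcal X,\rho)$, let

$$W_p(P,Q):=\Big(\inf_{\pi\in\Pi(P,Q)}\int\rho(x,y)^p\,d\pi(x,y)\Big)^{1/p}.$$

We observe independent samples of size $N$ from $P$ and from $Q$. Write $\mathfrak M_N$ for the minimax absolute risk of estimating $W_p(P,Q)$ over all pairs.

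On the Euclidean cube with fixed $d>2p$, the lower bound of Niles-Weed and Rigollet [10] and the plug-in upper bound give

$$(N\log N)^{-1/d}\lesssim_{d,p}\mathfrak M_N\lesssim_{d,p}N^{-1/d}.\tag{1.1}$$

The manuscript [1] asks whether direct estimation improves on the plug-in over the unrestricted class. It exhibits logarithmic improvements on special subclasses and isolates a middle range of distances that its arguments do not cover. It also suggests that large, almost equilateral codebooks should matter outside fixed dimension [1, Remark B.4].

We answer the question in growing dimension, where the unspecified constants in (1.1) matter more than the logarithm. The logarithm is worth a factor $\log N$ in sample size. A factor two in the constant is worth $2^d$. Thus, once $d\gg\log\log N$, even the exponential order of the sample complexity depends on the exact constant. Codebooks do determine this constant, but they need not be nearly equilateral. Only their minimum distance matters.

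Our estimator is simple. Put $n=\lfloor N/2\rfloor$. Let $P_n$ be the empirical measure of $n$ observations from $P$, and let $Q_n,Q_n'$ be those of two disjoint groups of $n$ observations from $Q$. Define

$$\widehat W_{1/2}:=W_p(P_n,Q_n)-\tfrac12W_p(Q_n,Q_n').\tag{1.2}$$

**Theorem (Informal main theorem).** *Fix $p\ge1$, let $\mathcal X=[0,1]^d$, and assume $\log\log N\ll d\ll\log N$. Put $\ell_N=(v_dN)^{-1/d}$. Up to factors $1+o(1)$, the worst-case risks are as follows.*

| Task | Risk |
|---|---|
| Estimating $W_p(P,Q)$ optimally, or by $\widehat W_{1/2}$ | $\Delta_d^{1/d}\,\ell_N$ |
| Estimating $W_p(P,Q)$ by the plug-in | $2\Delta_d^{1/d}\,\ell_N$ |
| Estimating $P$ optimally in $W_p$ | $\ell_N$ |

Classical bounds give $2^{-d}\le\Delta_d\le2^{-(0.599-o(1))d}$, the upper one being due to Kabatiansky and Levenshtein [6]. The ratio of the first risk to the third therefore stays bounded away from one. Determining that ratio is equivalent to determining the exponential rate of the sphere-packing problem.

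**Earlier work.** Rates with dimension-dependent constants are studied in [3, 9, 10] and surveyed in [2]. Kato and Wang [7] recently found the fixed-dimensional rates on $\{W_p\ge r\}$ up to logarithms. Talagrand [12] obtained the large-$d$ matching constant for uniform samples, and Fournier [4] gave explicit bounds for general empirical measures. For total variation, the risk at each known $Q$ was determined up to constants by Jiao, Han and Weissman [5]. To our knowledge, the literature contains neither an exact minimax constant for the unrestricted Euclidean problem nor an exponential separation from learning.

Several ingredients are borrowed. The moment-matching priors come from support-size estimation [14, 16], and placing atoms at random follows [10]. Subtracting a within-sample distance appears in Papp and Sherlock [11]. The midpoint coupling in Section 7 is from [7].

### Structure of the paper

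1. Section 2 fixes notation and records two elementary tools.
2. Section 3 constructs two indistinguishable reweightings of an arbitrary measure.
3. Section 4 proves the one-half law for each reference measure.
4. Section 5 characterizes sample complexity by packing numbers.
5. Section 6 determines the unrestricted Euclidean risk.
6. Section 7 gives the local phase diagram.
7. Section 8 compares distance estimation with learning.
8. Section 9 states what is not proved.

## 2 Notation and two elementary tools

Throughout, $p\ge1$ is fixed, $D$ is the diameter of $\mathcal X$, and $T:=W_p^p$. For a class $\mathcal F$ of pairs, set

$$\mathfrak M_N(\mathcal F):=\inf_{\widehat W}\sup_{(P,Q)\in\mathcal F}\mathbb E|\widehat W-W_p(P,Q)|.$$

We write $\mathfrak M_N(Q)$ when $Q$ is fixed, and hence known, while $P$ is arbitrary.

The cost $T$ is jointly convex. Changing either argument by $t$ in total variation changes $T$ by at most $D^pt$. The Efron–Stein inequality therefore gives, for independent $Z_i$ and deterministic probability weights $w_i$,

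$$\operatorname{Var}T\Big(\sum_iw_i\delta_{Z_i},Q\Big)\le D^{2p}\sum_iw_i^2,\qquad \operatorname{Var}T(P_n,Q_n)\le \frac{D^{2p}}n.\tag{2.1}$$

Define the one-sample and two-sample sampling errors by

$$\omega_Q(n):=\big(\mathbb E\,T(Q_n,Q)\big)^{1/p},\qquad \bar\omega_Q(n):=\big(\mathbb E\,T(Q_n,Q_n')\big)^{1/p}.$$

**Lemma 2.1 (One-sided bias).** *For $n\ge1$, let $\bar W=(\mathbb E\,T(P_n,Q_n))^{1/p}$. Then*

$$W_p(P,Q)\le\bar W\le W_p(P,Q)+\bar\omega_Q(n),\qquad \mathbb E|W_p(P_n,Q_n)-\bar W|\le Dn^{-1/(2p)}.$$

*Consequently, with $n=\lfloor N/2\rfloor$,*

$$\mathbb E|\widehat W_{1/2}-W_p(P,Q)|\le\tfrac12\bar\omega_Q(n)+2Dn^{-1/(2p)}.\tag{2.2}$$

*Proof.* The first inequality is Jensen's. For the second, extend each observation $X_i$ from $P$ to a pair $(X_i,Y_i'')$ drawn from an optimal coupling, independently of $Q_n$. Then

$$W_p(P_n,Q_n)\le\Big(\frac1n\sum_i\rho(X_i,Y_i'')^p\Big)^{1/p}+W_p(Q_n'',Q_n).$$

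Now take $L^p$ norms. The fluctuation bound follows from (2.1) and $|x^{1/p}-y^{1/p}|\le|x-y|^{1/p}$. Apply it to both terms of (1.2), and note that $\bar W-\frac12\bar\omega_Q(n)$ is within $\frac12\bar\omega_Q(n)$ of $W_p(P,Q)$. This gives (2.2). □

**Lemma 2.2 (Two priors).** *Suppose two priors on $\mathcal F$ induce laws of the data at total variation distance at most $\tau$. Write $W=W_p(P,Q)$. For all $a\le b$,*

$$2\,\mathfrak M_N(\mathcal F)\ge(1-\tau)(b-a)-\mathbb E_0(W-a)_+-\mathbb E_1(b-W)_+.$$

*Proof.* Let $\widetilde W$ be an estimator $\widehat W$ clipped to $[a,b]$. Then

$$\widetilde W-a\le|\widehat W-W|+(W-a)_+,\qquad b-\widetilde W\le|\widehat W-W|+(b-W)_+.$$

Take $\mathbb E_0$ in the first inequality and $\mathbb E_1$ in the second. Add them and use $\mathbb E_1\widetilde W-\mathbb E_0\widetilde W\le\tau(b-a)$. □

## 3 Indistinguishable reweightings of an arbitrary measure

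We construct one random measure that nearly equals $Q$ and another that is supported on $O(N\log N)$ draws from $Q$. A sample of size $N$ will not distinguish them.

**Lemma 3.1 (Moment matching).** *Let $L\ge1$ be an integer, $0<\kappa<1$, and $a=\kappa/(2L^2)$. There are probability measures $\nu_0,\nu_1$ on $\{0\}\cup[a,1]$ with equal moments up to order $L$, such that $\nu_0(\{0\})\ge1-\kappa$ and $\nu_1(\{0\})=0$.*

*Proof.* For a polynomial $g$ of degree at most $L$, Markov's inequality gives $\|g'\|_{[0,1]}\le2L^2\|g\|_{[0,1]}$ in the supremum norm. Hence $\|g\|_{[0,1]}\le\|g\|_{[a,1]}+\kappa\|g\|_{[0,1]}$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $[a,1]$, of norm at most $(1-\kappa)^{-1}$, with $g(0)=\int g\,d\sigma$ for all such $g$. The measures $\delta_0+\sigma^-$ and $\sigma^+$ have equal moments up to order $L$. Their common mass is at most $(1-\kappa)^{-1}$. Normalize them. □

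**Proposition 3.2 (Indistinguishable reweightings).** *There is a universal constant $C_0$ with the following property. Let $N\ge2$ and $0<\eta<1$, and put*

$$M=\lceil C_0N\log N/\eta\rceil,\qquad \tau=\frac{C_0\log N}{\eta N}.$$

*If $\tau<1$, there are random probability vectors $w^0,w^1$ on $\{0,\dots,M\}$ satisfying*

$$w^0_0\ge1-\eta,\qquad w^1_0=0,\qquad \max_{i\ge1}w_i^j\le\frac{C_0\log N}N,$$

*for which the following holds. For any $Q$, draw $Z_1,\dots,Z_M$ i.i.d. from $Q$, independently of the weights, and set*

$$P^j:=w_0^jQ+\sum_{i=1}^Mw_i^j\delta_{Z_i}.$$

*Then $\mathrm{TV}\big(\mathbb E(P^0)^{\otimes N},\mathbb E(P^1)^{\otimes N}\big)\le\tau$.*

*Proof.* Put $L=\lceil2\log_2(2N)\rceil$ and $b=L/(4e)$. Apply Lemma 3.1 with $\kappa=\eta/4$, and dilate both measures by $b$.

*The weights.* For $j\in\{0,1\}$, let $\lambda_1,\dots,\lambda_I$ be a Poisson process on $[ab,b]$ with intensity $2N\lambda^{-1}\nu_j(d\lambda)$. Put $\lambda_0=2N\nu_j(\{0\})$, $S=\sum_{i\ge0}\lambda_i$, and $w_i=\lambda_i/S$. If $S=0$, define the weights arbitrarily. We have $\mathbb ES=2N$ and $\operatorname{Var}S\le2Nb$.

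Draw a sequence of i.i.d. labels from $w$. Put two indices in the same block when their labels are equal and nonzero, as in Kingman's paintbox construction [8]. A sample from $P^j$ is obtained by giving each block an independent value from $Q$. It therefore suffices to compare the two random partitions of $\{1,\dots,N\}$.

*Comparison of the partitions.* Consider the first $N'$ labels, where $N'\sim\mathrm{Poi}(S)$ given the $\lambda_i$. By Poisson marking, the numbers of blocks of sizes $k=1,2,\dots$ are independent Poisson variables with means

$$\mu_k^j=2N\int\frac{e^{-\lambda}\lambda^{k-1}}{k!}\,\nu_j(d\lambda).$$

For $k=1$, this includes the singletons with label zero. Expand the exponential and cancel the moments up to order $L$. Using $s!\ge(s/e)^s$, we get

$$\sum_k|\mu_k^0-\mu_k^1|\le2N\sum_{s>L}\frac{(2b)^s}{s!}\le2N\,2^{-L}\le\frac1{2N}.$$

This bounds the total variation distance between the two laws of the block counts. Given these counts, the partition of $\{1,\dots,N'\}$ is uniform, by exchangeability. Chebyshev's inequality gives $\mathbb P(N'<N)\le2(1+b)/N$. The partitions of $\{1,\dots,N\}$ are thus within $O(\log N/N)$ in total variation.

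*Conditioning.* The variable $I$ is Poisson with mean at most $2N/(ab)=64eNL/\eta$. For $j=0$, the variable $S-\lambda_0$ has mean at most $\eta N/2$ and variance at most $\eta Nb/2$.

Take $C_0$ large. By Chebyshev's inequality, with probability $1-O(\log N/(\eta N))$ we have $S\ge N$ and $I\le M$, and also $S-\lambda_0\le\eta N$ when $j=0$. Condition on this event and pad the weights with zeros. The stated bounds on the weights now hold. Each law of the data changes by at most the probability of the discarded event. □

## 4 A one-half law for each reference measure

A *partial coupling* of probability measures $A,B$ is a measure $\pi$ on $\mathcal X^2$ whose marginals are dominated by $A$ and $B$. Write $|\pi|$ for its mass. Completing it arbitrarily gives

$$T(A,B)\le\int\rho^p\,d\pi+D^p(1-|\pi|).\tag{4.1}$$

We call $A,B$ *weighted samples of $Q$ of effective size $m$* if $A=\sum w_i\delta_{Z_i}$ and $B=\sum w_i\delta_{Z_i'}$, all the points are independent with law $Q$, and the deterministic probability weights satisfy $\sum w_i^2\le1/m$.

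The next lemma is a second-moment argument of the kind used for soft covering [17].

**Lemma 4.1 (Sampling a diffuse coupling).** *Let $k:\mathcal X^2\to[0,t]$ be Borel, and suppose $k\cdot(Q\otimes Q)$ is a partial coupling of $Q$ with itself. Let $A,B$ be weighted samples of $Q$ of effective size $m$. There is a partial coupling $\pi\le k\cdot(A\otimes B)$ of $A,B$ with*

$$\mathbb E|\pi|\ge\iint k\,dQ\,dQ-2\sqrt{t/m}.$$

*Proof.* Put $\alpha_i=\sum_jw_jk(Z_i,Z_j')$ and $\beta_j=\sum_iw_ik(Z_i,Z_j')$. Give the pair $(Z_i,Z_j')$ the mass

$$\frac{w_iw_jk(Z_i,Z_j')}{\max(1,\alpha_i,\beta_j)}.$$

This defines a partial coupling. The numerators have expected sum $\iint k\,dQ\,dQ$. The denominators remove at most

$$\sum_iw_i(\alpha_i-1)_++\sum_jw_j(\beta_j-1)_+.$$

Given $Z_i$, the variable $\alpha_i$ has mean at most $1$ and variance at most $t/m$. Thus $\mathbb E(\alpha_i-1)_+\le\sqrt{t/m}$, and likewise for $\beta_j$. □

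**Lemma 4.2 (Two samples versus one).** *For all integers $t,n\ge1$,*

$$\bar\omega_Q(n)^p\le\omega_Q(t)^p+2D^p\sqrt{t/n}.$$

*Proof.* Let $\gamma$ be a measurably chosen optimal coupling of $Q_t=t^{-1}\sum_{i\le t}\delta_{Z_i}$ and $Q$. Since $\gamma\le\sum_i\delta_{Z_i}\otimes Q$, its expectation has a density $k\le t$ with respect to $Q\otimes Q$. This expectation couples $Q$ with itself at cost $\omega_Q(t)^p$. Apply Lemma 4.1 and (4.1). □

**Theorem 4.3 (One-half law).** *Let $N\ge2$ and $0<\eta<1$. Put*

$$N_-=\lceil\eta^2N\rceil,\qquad N_+=\lceil C_0N\log N/\eta\rceil,\qquad \mathcal E=CD\Big(\eta+\sqrt{\frac{\log N}{\eta N}}\Big)^{1/p},$$

*where $C$ is a sufficiently large universal constant. On every compact metric space and for every $Q$,*

$$\tfrac12\omega_Q(N_+)-\mathcal E\ \le\ \mathfrak M_N(Q)\ \le\ \sup_P\mathbb E|\widehat W_{1/2}-W_p(P,Q)|\ \le\ \tfrac12\omega_Q(N_-)+\mathcal E.$$

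*Proof.* The upper bound follows from (2.2) and Lemma 4.2 with $t=N_-$.

For the lower bound, use Proposition 3.2, in which $M=N_+$. If $\tau\ge1$, then $\mathcal E\ge D$ and there is nothing to prove. Under the first prior,

$$W_p(P^0,Q)\le a:=D\eta^{1/p}.$$

Under the second prior, fix the weights. Their $M$ cyclic shifts give identically distributed random measures whose average is $Q_M$. By convexity,

$$\mathbb E[T(P^1,Q)\mid w^1]\ge b^p,\qquad b:=\omega_Q(M).$$

Together with (2.1), this gives

$$\mathbb E\big(b-W_p(P^1,Q)\big)_+\le D(C_0\log N/N)^{1/(2p)}.$$

If $b<a$, the claimed bound is trivial. Otherwise apply Lemma 2.2, using $\tau b\le D\tau^{1/(2p)}$. □

**Remark 4.4.** The lower bound applies to estimators that know $Q$, while $\widehat W_{1/2}$ does not use that knowledge. Because $\mathcal E$ is measured against the diameter, the theorem is most useful when the sampling error is a fixed fraction of $D$. Section 6 treats much smaller errors on the cube.

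## 5 Packing numbers determine the sample complexity

Let $\mathrm{Pack}(\delta)$ be the largest size of a subset of $\mathcal X$ with pairwise distances at least $\delta$. Matching two samples through a $\delta$-net moves mass by up to $2\delta$, which would lose the constant. Turán's theorem avoids this loss.

**Proposition 5.1 (Matching along a relation).** *Let $G\subset\mathcal X^2$ be a symmetric reflexive Borel relation. Suppose that every set of pairwise unrelated points has size at most $K$. For any $Q$, weighted samples of $Q$ of effective size $m$ admit a partial coupling $\pi$ carried by $G$ with*

$$\mathbb E(1-|\pi|)\le3(K/m)^{1/3}.$$

*Proof.* We first claim that every finite measure $\mu$ satisfies

$$(\mu\otimes\mu)(G)\ge\mu(\mathcal X)^2/K.\tag{5.1}$$

Normalize $\mu$ and draw $n$ independent points from it. Their graph under $G$ has independence number at most $K$. By Turán's theorem it has at least $\frac n2(\frac nK-1)$ edges. Take expectations and let $n\to\infty$.

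Now solve, in the Banach space of bounded Borel functions,

$$\partial_su_s(x)=-u_s(x)\int\mathbf 1_G(x,y)u_s(y)\,Q(dy),\qquad u_0=1.$$

The right side is locally Lipschitz and the solution stays in $(0,1]$, so it exists for all $s\ge0$. Put $f(s)=\int u_s\,dQ$. Applying (5.1) to $u_sQ$ gives $f'\le-f^2/K$, and hence $f(t)\le K/t$.

The symmetric kernel

$$k(x,y):=\mathbf 1_G(x,y)\int_0^tu_s(x)u_s(y)\,ds$$

is bounded by $t$ and satisfies $\int k(x,y)\,Q(dy)=1-u_t(x)$. Lemma 4.1 gives

$$\mathbb E(1-|\pi|)\le K/t+2\sqrt{t/m}.$$

Choose $t=K^{2/3}m^{1/3}$. □

Let $N^\star(\varepsilon)$ be the least $N\ge1$ with $\mathfrak M_N\le\varepsilon$. Define $N_Q^\star(\varepsilon)$ in the same way from $\mathfrak M_N(Q)$.

**Theorem 5.2 (Packing law).** *Assume $D\le1$ and $0<\gamma<\varepsilon$. Put $K_\pm=\mathrm{Pack}(2\varepsilon\pm\gamma)$. There are constants $c,C>0$, depending only on $p$ and $\gamma$, such that*

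$$c\,\frac{K_+}{\log(2K_+)}\le N^\star(\varepsilon)\le C\,K_-.$$

*Suppose next that, for every $s$, a measure $Q$ gives the same mass $V(s)$ to all open balls of radius $s$. Then $N_Q^\star(\varepsilon)$ obeys the same bounds with $K_\pm=1/V(2\varepsilon\pm\gamma)$.*

*Proof.* For the upper bounds, put $\delta=2\varepsilon-\gamma$. Proposition 5.1 with $G=\{\rho<\delta\}$ and (4.1) give, for every $Q$,

$$\bar\omega_Q(n)^p\le\delta^p+3(K_-/n)^{1/3}.$$

In the second setting, use Lemma 4.1 with $k=\mathbf 1\{\rho<\delta\}/V(\delta)$. The last term then becomes $2\sqrt{K_-/n}$. In both cases, the bound (2.2) is at most $\varepsilon$ once $N\ge CK_-$.

For the lower bounds, put $\delta=2\varepsilon+\gamma$. In the first setting, let $Q$ be uniform on a largest $\delta$-separated set. In either setting, an open ball of radius $\delta$ centered in the support of $Q$ has mass $1/K_+$. After decreasing $c$, we may assume that $K_+$ is large. In particular, $\delta\le1$.

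Apply Proposition 3.2 with $\eta=(\gamma/4)^p$ and $N=\lfloor c'K_+/\log K_+\rfloor$. For small $c'$ and large $K_+$, both $M/K_+$ and $\tau$ are at most $\gamma/4$. Since $P^1$ has at most $M$ atoms,

$$W_p(P^0,Q)\le\gamma/4,\qquad W_p(P^1,Q)\ge\delta(1-M/K_+)\ge\delta-\gamma/4.$$

By Lemma 2.2, the risk is at least $\frac12(\delta-3\gamma/4)>\varepsilon$. Minimax risk is nonincreasing in $N$, so the lower bounds follow. □

**Remark 5.3 (Codes).** On a Hamming space, $\mathrm{Pack}$ is the size of an optimal code and $1/V$ is the Gilbert–Varshamov bound. The unrestricted problem is therefore governed by optimal codes, and the problem with uniform reference by the Gilbert–Varshamov bound. These can differ exponentially, as the algebraic-geometry codes of [13] show. The logarithm in Theorem 5.2 cannot be dropped in general: for the discrete metric on $K$ points, $O(K/\log K)$ samples suffice at fixed accuracy [5, 14].

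**Remark 5.4 (An explicit limit).** Let $Q$ be uniform on the unit sphere of $\mathbb R^d$, let $P$ be any measure on that sphere, and take $N=\lceil e^{\beta d}\rceil$ with $\beta>0$ fixed. A cap of angular radius $\vartheta<\pi/2$ has mass $(\sin\vartheta)^{d+o(d)}$. After rescaling the Euclidean metric, Theorem 5.2 gives

$$\lim_{d\to\infty}\mathfrak M_N(Q)=\tfrac12\sqrt{2-2\sqrt{1-e^{-2\beta}}}.$$

## 6 The exact unrestricted Euclidean risk

From now on, $\mathcal X=[0,1]^d$ carries the Euclidean metric. All limits are taken in the regime

$$N\to\infty,\qquad \frac d{\log\log N}\to\infty,\qquad \frac d{\log N}\to0.\tag{R}$$

Set

$$\ell_N:=(v_dN)^{-1/d},\qquad \delta_N:=2\Delta_d^{1/d}\ell_N.$$

Since $2^{-d}\le\Delta_d\le1$ and $v_d^{-1/d}\sim\sqrt{d/(2\pi e)}$, we have

$$\ell_N\asymp\delta_N\asymp\sqrt d\,N^{-1/d}=o(\sqrt d).$$

Under (R), for every fixed $\lambda>1$,

$$\lambda^{-d}\,d\log N\to0,\qquad D^p\sqrt{\log N/N}=o(\delta_N^p).\tag{6.1}$$

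All error terms below are uniform in the underlying measures and weights.

### 6.1 Packings of the cube

The distance $\delta_N$ may be much larger than the side of the cube, so boundary effects need an argument.

**Lemma 6.1 (Boundary effects).** *There is a universal $C$ such that, for $0<\epsilon\le\frac12$ and $\delta=\epsilon\sqrt d$,*

$$N(\delta_N/\delta)^d\le\mathrm{Pack}(\delta)\le e^{C\sqrt\epsilon\,d}\,N(\delta_N/\delta)^d.$$

*Proof.* Note that $N(\delta_N/\delta)^d=\Delta_d/(v_d(\delta/2)^d)$. The lower bound follows by averaging over translates of nearly optimal periodic packings.

For the upper bound, let $\mathcal C\subset[0,1]^d$ be $\delta$-separated. Let $\Lambda\subset\mathbb Z^d$ be a maximal $\sqrt{\epsilon d}$-separated set. By maximality, its lower density is at least $1/L$, where $L$ counts the integer vectors with $\|z\|_2^2\le\epsilon d$. Such vectors satisfy $\|z\|_1\le\epsilon d$, so

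$$L\le\epsilon^{-\epsilon d}\sum_{z\in\mathbb Z^d}\epsilon^{\|z\|_1}=\epsilon^{-\epsilon d}\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^d\le e^{C\sqrt\epsilon\,d}.$$

For a nonzero integer $z_i$, we have $(1+\sqrt\epsilon)|z_i|-1\ge\sqrt\epsilon\,|z_i|$. Hence the translates of the cube by points of $(1+\sqrt\epsilon)\Lambda$ are at mutual distance at least $\sqrt\epsilon\sqrt{\epsilon d}=\delta$.

It follows that $\mathcal C+(1+\sqrt\epsilon)\Lambda$ is $\delta$-separated. Therefore

$$\frac{|\mathcal C|\,v_d(\delta/2)^d}{(1+\sqrt\epsilon)^dL}\le\Delta_d.\qquad\square$$

### 6.2 Transporting the unmatched mass

Let $\mathcal D_j$ be the dyadic partition into cubes of side $2^{-j}$. For a fixed $H\ge2$, define $J$ by

$$HN^{-1/d}\le2^{-J}<2HN^{-1/d}.$$

Under (R), $J\ge1$ for large $N$. The next lemma refines (4.1) by the standard dyadic argument, as in [15].

**Lemma 6.2 (Residual mass).** *Let $A,B$ be random probability measures. Suppose that, for a probability measure $Q$, a fixed $C_1$, and all dyadic cubes $S$,*

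$$\mathbb E\big(A(S)-B(S)\big)^2\le C_1\frac{\log N}N\,Q(S).$$

*Let $\pi$ be a partial coupling of $A,B$ carried by pairs in a common cube of $\mathcal D_J$. If $\mathbb E(1-|\pi|)\to0$, then under (R),*

$$\mathbb E\,T(A,B)\le\mathbb E\int\|x-y\|_2^p\,d\pi+o(\delta_N^p).$$

*Proof.* Removing $\pi$ leaves $A(S)-B(S)$ unchanged at every level $j\le J$. Match as much of the remainder as possible inside cubes of level $J$, then inside cubes of level $J-1$, and so on. After level $j$, the unmatched mass is $\frac12\sum_{S\in\mathcal D_j}|A(S)-B(S)|$. The additional cost is therefore at most

$$d^{p/2}\Big[2^{-Jp}(1-|\pi|)+\sum_{j=1}^J2^{-(j-1)p}\sum_{S\in\mathcal D_j}|A(S)-B(S)|\Big].$$

By Cauchy–Schwarz, the inner sum has expectation at most $(C_12^{jd}\log N/N)^{1/2}$. For $d\ge2p+2$, the resulting geometric sum is at most twice its last term. Since $2^{Jd}\le H^{-d}N$, the expected additional cost is at most a constant times

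$$\big(H\sqrt d\,N^{-1/d}\big)^p\Big[\mathbb E(1-|\pi|)+\sqrt{H^{-d}\log N}\Big].$$

This is $o(\delta_N^p)$ by (6.1). □

**Proposition 6.3 (Uniform sampling bound).** *Assume (R). Let $A,B$ be weighted samples of any $Q$, of effective size at least $N/(C_1\log N)$ with $C_1$ fixed. Then*

$$\mathbb E\,T(A,Q)\le\mathbb E\,T(A,B)\le(1+o(1))\delta_N^p.$$

*Proof.* The first inequality is Jensen's. Fix $\lambda>1$. Call two points related if they lie in a common cube of $\mathcal D_J$ and are at distance less than $\lambda\delta_N$.

Rescale each cube and apply Lemma 6.1, with $\epsilon=\lambda\delta_N2^J/\sqrt d=O(\lambda/H)$. A set of pairwise unrelated points has size at most

$$2^{Jd}\cdot e^{C\sqrt\epsilon\,d}\,N(\lambda2^J)^{-d}\le N\lambda^{-d/2},$$

provided the constant $H$ is large enough in terms of $\lambda$.

By Proposition 5.1 and (6.1), there is a partial coupling along this relation whose expected mass tends to one. Lemma 6.2 gives $\mathbb E\,T(A,B)\le(\lambda^p+o(1))\delta_N^p$. Since $\lambda>1$ is arbitrary, the claim follows. □

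### 6.3 The hard instances and the main theorem

**Proposition 6.4 (Hard instances).** *Assume (R) and fix $\lambda\in(0,1)$. There are a sequence $\zeta_N\to0$, a $\lambda\delta_N$-separated set $\mathcal C\subset[0,1]^d$ with uniform measure $Q$, and two priors on measures $P$ supported in $\mathcal C$, with the following properties.*

1. *The two laws of the $N$-sample from $P$ are within $\zeta_N$ in total variation.*
2. *Under the first prior, $W_p(P,Q)\le\zeta_N\delta_N$ almost surely.*
3. *Under the second prior, almost surely,*
$$Q(\operatorname{supp}P)\le\zeta_N,\qquad (1-\zeta_N)\lambda\delta_N\le W_p(P,Q)\le\delta_N/\lambda.$$
4. *Every $x\in\mathcal C$ satisfies $\|x\|_2\ge\sqrt d/2$.*

*Proof.* Lemma 6.1 supplies a $\lambda\delta_N$-separated set with at least $N\lambda^{-d}$ points. The open balls of radius $\sqrt d/2$ about two opposite corners are disjoint. After a reflection, we may keep at least half the points and obtain property 4.

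Apply Proposition 3.2 with $\eta=1/d$. Then $\tau\to0$, and $M/|\mathcal C|\to0$ by (6.1).

Under the first prior, $P^0-Q=\sum_{i\ge1}w_i^0(\delta_{Z_i}-Q)$. Apply Lemma 6.2 to the partial coupling that leaves $w_0^0Q$ in place. This gives $\mathbb E\,T(P^0,Q)=o(\delta_N^p)$.

Under the second prior, $Q(\operatorname{supp}P^1)\le M/|\mathcal C|$. All other mass of $Q$ must travel at least $\lambda\delta_N$, which gives the lower bound in property 3. Apply Proposition 6.3 and (2.1) conditionally on the weights. With (6.1), they show that $W_p(P^1,Q)\le\delta_N/\lambda$ with probability tending to one.

Choose $\zeta_N\to0$ slowly, and condition the two priors on properties 2 and 3 respectively. This changes the laws of the data by $o(1)$. □

**Theorem 6.5 (Exact unrestricted risk).** *Fix $p\ge1$ and assume (R). Then*

$$\mathfrak M_N\ \sim\ \sup_{P,Q}\mathbb E|\widehat W_{1/2}-W_p(P,Q)|\ \sim\ \frac{\delta_N}2=\Big(\frac{\Delta_d}{v_dN}\Big)^{1/d}.$$

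*The plug-in estimator satisfies*

$$\sup_{P,Q}\mathbb E|W_p(P_N,Q_N)-W_p(P,Q)|\sim\delta_N.$$

*Proof.* Both upper bounds follow from Lemma 2.1, Proposition 6.3 and (6.1). Proposition 6.4 and Lemma 2.2 give $\mathfrak M_N\ge(\lambda-o(1))\delta_N/2$ for every $\lambda<1$.

For the plug-in lower bound, take $P=Q$ uniform on the set $\mathcal C$ of Proposition 6.4. The expected mass that $Q_N$ gives to the support of $P_N$ is at most $N/|\mathcal C|=o(1)$. Hence $\mathbb EW_p(P_N,Q_N)\ge(\lambda-o(1))\delta_N$, while the true distance is zero. □

## 7 The exact local phase diagram

Define the diagonal and separated classes

$$\mathcal L_r:=\{(P,Q):W_p(P,Q)\le r\},\qquad \mathcal S_r:=\{(P,Q):W_p(P,Q)\ge r\}.$$

The radius $r$ may depend on $N$.

**Theorem 7.1 (Diagonal neighborhoods).** *Fix $p\ge1$ and assume (R). For every sequence $r>0$,*

$$\mathfrak M_N(\mathcal L_r)\sim\tfrac12\min(r,\delta_N).$$

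*Proof.* For the upper bound, use either the constant $r/2$ or $\widehat W_{1/2}$.

For the lower bound, dilate the instances of Proposition 6.4 about the origin by $\lambda\min(1,r/\delta_N)$. For large $N$, both priors then lie in $\mathcal L_r$. Their distances differ by at least $(\lambda^2-o(1))\min(r,\delta_N)$. Apply Lemma 2.2 and let $\lambda\uparrow1$. □

Away from the diagonal we need a bias bound for the cost. We use the midpoint coupling of Kato and Wang [7], keeping the constant.

**Lemma 7.2 (Bias of the cost).** *Assume $1\le p\le2$ and (R). Uniformly in $P,Q$,*

$$T(P,Q)\le\mathbb E\,T(P_N,Q_N)\le T(P,Q)+(1+o(1))\delta_N^p.$$

*Proof.* The first inequality is Jensen's. Draw two independent samples $(X_i,Y_i')$ and $(X_i',Y_i)$ of size $N$ from an optimal coupling. Match their midpoints by a permutation that is optimal for $T$. For a matched pair $(i,j)$, put

$$U=\tfrac12(Y_i'-X_i+Y_j-X_j'),\qquad V=\tfrac12(X_j'+Y_j-X_i-Y_i').$$

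Then $Y_j-X_i=U+V$ and $Y_i'-X_j'=U-V$. Since $p\le2$, the parallelogram identity gives

$$\tfrac12\big(\|U+V\|_2^p+\|U-V\|_2^p\big)\le\big(\|U\|_2^2+\|V\|_2^2\big)^{p/2}\le\|U\|_2^p+\|V\|_2^p.$$

Average over the matched pairs and take expectations. The left side is at least $\mathbb E\,T(P_N,Q_N)$. By convexity, the $U$ term is at most $T(P,Q)$. The $V$ term is the expected cost between two independent samples of the midpoint law, which Proposition 6.3 bounds. □

**Theorem 7.3 (Separated classes).** *Assume $1\le p\le2$, (R), and $0\le r=o(\sqrt d)$. Then*

$$\mathfrak M_N(\mathcal S_r)\sim\tfrac12\Big[(r^p+\delta_N^p)^{1/p}-r\Big].$$

*Proof.* Put $g(s)=(r^p+s)^{1/p}-r$. For $0<\theta\le1$,

$$\theta g(s)\le g(\theta s)\le\theta^{1/p}g(s).\tag{7.1}$$

The first inequality is concavity. The second follows from

$$g^{-1}(\theta x)=\theta^p\big[(r/\theta+x)^p-(r/\theta)^p\big]\ge\theta^pg^{-1}(x).$$

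*Upper bound.* Let $\phi(t)=\max(t,r^p)^{1/p}$, so that $|\phi(t)-\phi(t')|\le g(|t-t'|)$. With $\widehat T=T(P_N,Q_N)$, define

$$\widehat W=\tfrac12\big[\phi(\widehat T)+\phi(\widehat T-\delta_N^p)\big].$$

Let $\xi$ be the distance from $\widehat T$ to the interval $[T(P,Q),T(P,Q)+\delta_N^p]$. If $\xi=0$, the true distance lies between the two averaged values, and the error is at most $\frac12g(\delta_N^p)$. In general, the error is at most $\frac12g(\delta_N^p)+g(\xi)$.

Lemma 7.2, (2.1) and (6.1) give $\mathbb E\xi=o(\delta_N^p)$. By Jensen's inequality and (7.1), $\mathbb Eg(\xi)=o(g(\delta_N^p))$.

*Lower bound.* Let $z=\frac14(1,\dots,1)$ and $\theta=(r/\|z\|_2)^p=o(1)$. Replace each instance of Proposition 6.4 by

$$\widetilde P=(1-\theta)P+\theta\delta_z,\qquad \widetilde Q=(1-\theta)Q+\theta\delta_{\mathbf 0}.$$

A sample from $\widetilde P$ can be simulated from a sample from $P$. The two laws of the data therefore remain within $\zeta_N$.

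We use the bound

$$T(\widetilde P,\widetilde Q)\ge\int\operatorname{dist}(y,\operatorname{supp}\widetilde P)^p\,d\widetilde Q(y).$$

By property 4, the origin contributes at least $r^p$. Thus both priors lie in $\mathcal S_r$. Every point of $\mathcal C$ is at distance at least $\sqrt d/4$ from $z$, which exceeds $\delta_N$ for large $N$. Under the second prior, the points of $\mathcal C$ therefore contribute a further $(\lambda^p-o(1))\delta_N^p$ at least.

Under the first prior, convexity gives $T(\widetilde P,\widetilde Q)\le r^p+\zeta_N^p\delta_N^p$. By (7.1), the distances under the two priors differ by at least $(\lambda^p-o(1))g(\delta_N^p)$. Apply Lemma 2.2 and let $\lambda\uparrow1$. □

**Discussion 7.4 (The middle range).** Under (R), these theorems describe the passage through the middle range of distances raised in [1, Discussion 12.5]. On $\mathcal L_r$ with $r\le\delta_N$, the data do not improve the leading term of the risk. For $p=2$, the risk on $\mathcal S_r$ follows the curve $\frac12\big(\sqrt{r^2+\delta_N^2}-r\big)$, passing from $\delta_N/2$ to $\delta_N^2/(4r)$. For $p=1$, a separation $r=o(\sqrt d)$ does not change the leading term.

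## 8 Learning the measure is exponentially harder

Define the learning risk by

$$\mathfrak L_N:=\inf_{\widehat P}\sup_P\mathbb E\,W_p(\widehat P,P).$$

**Theorem 8.1 (Exact learning risk).** *Fix $p\ge1$ and assume (R). Then $\mathfrak L_N\sim\ell_N$.*

*Proof.* *Lower bound.* Let $P$ be the empirical measure of $dN$ independent uniform points of the cube. Condition on the indices and locations of the sampled atoms. The remaining atoms carry mass at least $1-1/d$ and are still independent and uniform.

Put $s=d^{-2/d}\ell_N$, and let $U$ be the union of the balls of radius $s$ about the remaining atoms. For any estimator,

$$\mathbb E\,\widehat P(U)\le dNv_ds^d=1/d.$$

Every coupling of $\widehat P$ and $P$ moves mass at least $1-1/d-\widehat P(U)$ by at least $s$. Hence $\mathfrak L_N\ge(1-2/d)s\sim\ell_N$.

*Upper bound.* Fix $\lambda>1$ and put $s=\lambda\ell_N=\epsilon\sqrt d$, so that $\epsilon\to0$. Convolve $P_N$ with the uniform law on the ball of radius $s$, and call the resulting density $\widehat f$. Let $\widehat P$ be the image of this measure under nearest-point projection onto the cube. Put $\bar P=\mathbb E\widehat P$. Then $W_p(\bar P,P)\le s$.

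The density $\widehat f$ is supported in the set $E$ of points within $\ell_1$-distance $\epsilon d$ of the cube. We have

$$\operatorname{vol}(E)\le e^{\sqrt\epsilon\,d}\int e^{-\operatorname{dist}_1(x,[0,1]^d)/\sqrt\epsilon}\,dx=e^{\sqrt\epsilon\,d}(1+2\sqrt\epsilon)^d=e^{o(d)}.$$

Also,

$$\operatorname{Var}\widehat f(x)\le\frac{\mathbb E\widehat f(x)}{Nv_ds^d}=\lambda^{-d}\,\mathbb E\widehat f(x).$$

By Cauchy–Schwarz, $\mathbb E\,\mathrm{TV}(\widehat P,\bar P)\le(\lambda^{-d}\operatorname{vol}E)^{1/2}\to0$. Moreover, $\operatorname{Var}\widehat P(S)\le\bar P(S)/N$ for every Borel set $S$.

Apply Lemma 6.2, leaving the common mass of $\widehat P$ and $\bar P$ in place. This gives $\mathbb EW_p(\widehat P,\bar P)=o(\ell_N)$. Thus $\mathfrak L_N\le(\lambda+o(1))\ell_N$ for every $\lambda>1$. □

**Corollary 8.2 (Exponential separations).** *Fix $p\ge1$ and assume (R). Then*

$$\frac{\mathfrak M_N}{\mathfrak L_N}\sim\Delta_d^{1/d}.$$

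*For all large $N$, the worst-case risk of $\widehat W_{1/2}$ with $N$ samples is smaller than each of the following:*

1. *the optimal learning risk with $\lceil2^{0.59d}N\rceil$ samples;*
2. *the worst-case risk of the plug-in distance with $\lceil2^{0.99d}N\rceil$ samples.*

*Proof.* The ratio follows from Theorems 6.5 and 8.1. Multiplying $N$ by $e^{O(d)}$ preserves (R). The two listed risks are therefore asymptotic to $2^{-0.59}\ell_N$ and $2^{0.01}\Delta_d^{1/d}\ell_N$. Compare them with $\Delta_d^{1/d}\ell_N$, using $\limsup\Delta_d^{1/d}\le2^{-0.599}$ from [6]. □

## 9 What is not settled here

**Discussion 9.1 (Fixed dimension).** The assumption $d\gg\log\log N$ lets the factor $\log N$ in Proposition 3.2 disappear after taking $d$-th roots. For fixed $d$ that factor remains. Our results therefore do not decide where the risk lies within (1.1).

**Discussion 9.2 (Other regimes).** Theorem 7.3 covers neither $p>2$ nor separations comparable to the diameter. When $d\asymp\log N$, Theorem 5.2 still applies, but the relevant quantity is the finite packing number of the space, which we do not evaluate.

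**Discussion 9.3 (The value of the constant).** The limiting behavior of $\Delta_d^{1/d}$ is not determined here. By Corollary 8.2, any asymptotic evaluation of $\mathfrak M_N$ under (R) would also determine the exponential rate of optimal sphere packing. The estimator (1.2) is asymptotically minimax whatever that rate is.
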